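\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{enumitem}
\usepackage{algorithm,algorithmic}
\usepackage{fullpage}
\usepackage{hyperref}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Val}{Val}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\MI}{\mathsf{MI}}
\newcommand{\dl}{\delta^{\mathrm{list}}}
\newcommand{\dpub}{\delta^{\mathrm{pub}}}
\newcommand{\eps}{\epsilon}

\newtheorem{Def}{Definition}
\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Cor}{Corollary}
\newtheorem{Ex}{Example}
\newtheorem{Rmk}{Remark}

\begin{document}
\title{What Simulation Can Prove: A Characterization of Automatic PAC Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
PAC Privacy replaces worst-case privacy proofs with Monte-Carlo simulation of a black-box mechanism. We determine how much privacy can be proved in this way, for every mechanism, prior and perturbation. Consider all attacks whose prior success rate is at most $\alpha$. The best guarantee that $q$ simulated seeds can establish is the true guarantee of a modified release, in which the seed is handed to the adversary once the output carries more than $\log(q^2/\alpha)$ nats about the secret and the seed. The characterization is exact up to an additive $\eps$ and a factor $\mathrm{poly}(1/\eps)$ in $q$, uniformly in the dimension, the prior and $\alpha$. For deterministic mechanisms nothing is lost: the optimal security parameter can be measured with a number of evaluations that does not depend on the dimension. For randomized mechanisms we obtain a sharp threshold below which intrinsic randomness contributes nothing to a proof. The same quantity determines, within a factor of four, the smallest perturbation achievable by any simulation-based privatizer. This answers, in the simulation model, the question of Xiao and Devadas on matching the optimal perturbation automatically. If extremely lossy functions exist, the barrier also applies to efficient analyzers that read the mechanism's code.
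\end{abstract}

\section{Introduction}
\label{sec:intro}
Suppose that sensitive data $X$ is processed by a mechanism $\M$ with a random seed $\theta$, and that a perturbed version $Z$ of $\M(X,\theta)$ is published. A classical privacy proof starts from an understanding of $\M$, such as a bound on its sensitivity. For many mechanisms of interest no useful bound is known. Xiao and Devadas \cite{XD} proposed PAC Privacy as a way around this obstacle. The data is given a distribution, privacy is defined as the failure probability of an inference attack, and the guarantee is obtained by running $\M$ on simulated inputs. The framework has since been applied to learning algorithms \cite{SXD} and to private prediction \cite{ZSD}.

Simulation produces a bound that is valid with high confidence. How far that bound has to be from the truth has remained unknown. There are two sources of loss.

\begin{enumerate}[label=(\alph*)]
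\item \textbf{Surrogates for the Attack}: The failure probability is bounded through mutual information, which is in turn bounded through a covariance matrix. Both steps can be loose, and the second is tight only in the Gaussian case \cite{ZV}.

\item \textbf{Unused Intrinsic Randomness}: A random initialization, or the records of other people, may already hide the secret. The methods of \cite{XD} either condition on the seed or compare outputs over a small sample of seeds. They can therefore ask for noise when the mechanism needs none.
\end{enumerate}

The paper \cite{XD} ends by asking how an efficient automatic analysis could match the optimal perturbation, including in cases where privacy comes for free. To answer this, one must know which losses belong to particular algorithms and which belong to simulation itself.

We separate the two, instance by instance. Let $\iota$ be the information density between the pair $(X,\theta)$ and the release $Z$. This is the random variable whose mean is $\MI(X,\theta;Z)$. Our main result, Theorem~\ref{thm:main}, says roughly the following.

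{\em Against attacks with prior success rate $\alpha$, a guarantee can be proved from $q$ simulated seeds if and only if it can still be met by a curator who may withhold the seed only with probability $(q^2/\alpha)\,e^{-\iota}$ and must publish it otherwise.}

This statement and its consequences are our contributions.
\begin{enumerate}
\item \textbf{Tight Automatic Measurement}: The upper and lower bounds match for every mechanism, with no dependence on the dimension, the output range, the prior or $\alpha$. The exponent $2$ is attained by an analyzer that holds an untrusted model of the mechanism. A simple analyzer with no model attains $q$ in place of $q^2$, and this is optimal up to a logarithmic factor. For deterministic mechanisms it removes loss (a) entirely.

\item \textbf{Optimal Automatic Control}: We allow privatizers that combine many runs, use input-dependent noise and keep their simulations secret. Each of them can be replaced by one that proposes a perturbation of a single run and then verifies it, using the same order of seeds and four times the perturbation radius (Theorem~\ref{thm:control}). For a secret bit, the optimal radius is that of a matching between the outputs of about $q^2$ seeds. This gives a converse to the minimal-permutation method of \cite{XD}.

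\item \textbf{The Cost of Free Privacy}: For a Gaussian output with covariance $\Sigma$ and noise covariance $\Sigma_{\bm B}$, intrinsic randomness goes from useless to fully usable at $q=\det(\bm I+\Sigma\Sigma_{\bm B}^{-1})^{1/4+o(1)}$. In the mean estimation example of \cite{XD}, which needs no noise at all, a subexponential simulation requires noise of the order used by Differential Privacy (DP). Under a cryptographic assumption, access to the code does not remove the barrier (Theorem~\ref{thm:code}).
\end{enumerate}

\noindent\textbf{Paper Organization}: Section~\ref{sec:model} defines the model. Section~\ref{sec:foundation} gives the two approximation results on which everything else rests. Section~\ref{sec:measure} treats measurement and Section~\ref{sec:control} treats control. Section~\ref{sec:compare} compares true and provable privacy. Related works are discussed in Section~\ref{sec:related}, and Section~\ref{sec:conclusion} lists what remains open. The proofs are in the appendix.

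\section{Provable PAC Privacy}
\label{sec:model}
The secret $X\in\mathcal X$ has a known distribution $\D$, and the seed $\theta$ is independent of $X$. As in \cite{XD}, the privacy of one record in an independent sample is covered by treating the other records as part of the seed. Fixing the seed gives a function $T=\M(\cdot,\theta):\mathcal X\to\mathcal Y$, which we call a {\em run}. An {\em oracle} is a distribution $\mu$ over runs.

A {\em perturbation} is a known rule that draws the release $Z$ from a density $k(z|x,T)$ with respect to a fixed $\sigma$-finite measure $dz$. It is {\em local} if it depends on $T$ only through $T(x)$. Additive Gaussian noise is local, and so is the exact release of a discrete output. We write $k_T$ for the function $(x,z)\mapsto k(z|x,T)$, and set
$$p(z|x)=\E_{T\sim\mu}\,k(z|x,T),\qquad p(z)=\E_X\,p(z|X),\qquad \iota=\log\frac{k(Z|X,T)}{p(Z)}.$$
All maps are assumed measurable, and logarithms are natural.

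In \cite{XD}, an attack is judged by a criterion $\rho(\tilde X,X)\in\{0,1\}$. Its prior success rate is $\sup_{\tilde x}\Pr(\rho(\tilde x,X)=1)$. The release is $(\delta,\rho,\D)$ PAC private if no adversary satisfies the criterion with probability at least $1-\delta$. Fix $\alpha\in(0,1)$. We measure privacy against all criteria with prior success rate at most $\alpha$.

\begin{Def}[Optimal Failure Probability]
\label{def:failure}
An {\em attack} is a function $A(x,z)\in[0,1]$ with $\E_XA(X,z)\le\alpha$ for every $z$. For a function $F(x,z)\ge0$, let
$$\Phi(F)=\inf_A\ \E_X\int\big(1-A(X,z)\big)F(X,z)\,dz .$$
The optimal failure probability of the oracle $\mu$ is $\delta(\mu)=\Phi(\E_{T\sim\mu}k_T)$.
\end{Def}

An adversary $z\mapsto\tilde x(z)$ and a criterion give the attack $A(x,z)=\rho(\tilde x(z),x)$. Hence the release is $(\delta',\rho,\D)$ PAC private for every $\delta'<\delta(\mu)$ and every $\rho$ with prior success rate at most $\alpha$. No better uniform bound exists if guesses may range over an arbitrary set and criteria may give partial credit: take the guess to be $z$ and $\rho(z,x)=A(x,z)$. Always $\delta(\mu)\le1-\alpha$. For a uniform membership bit and $\alpha=1/2$, $\delta(\mu)$ is the error of the best membership inference attack.

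\begin{Def}[Analyzer]
An analyzer with $q$ seeds knows $\D$, $\alpha$ and $k$. It draws $q$ independent runs from the oracle, evaluates each on any secrets it chooses, and outputs $\hat\delta\in[0,1]$. It is {\em $\gamma$-sound} if $\Pr(\hat\delta>\delta(\mu))\le\gamma$ for every oracle $\mu$.
\end{Def}

This is the access used in \cite{XD}, including the reuse of one seed on different secrets. Our impossibility results allow unlimited computation and unlimited evaluations of each run. They also allow the analyzer to be designed for one particular oracle, as long as it is sound on all of them.

The next definition describes the answer. It does not mention sampling or analyzers.

\begin{Def}[Disclosure Rule]
\label{def:rule}
A disclosure rule is a function $h$ with $0\le h(z|x,T)\le k(z|x,T)$. Under this rule the curator publishes $Z$, withholds $T$ with probability $h/k$, and publishes $T$ otherwise. The optimal failure probability is then
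$$\Val_\mu(h)=\Phi\big(\E_{T\sim\mu}h_T\big)+\E_{T\sim\mu}\Phi(k_T-h_T).$$
The rule has {\em level} $N$ if $h(z|x,T)\le N\,p(z)/\alpha$ for all $z,x,T$. We write $\delta^*_N(\mu)$ for the supremum of $\Val_\mu(h)$ over rules of level $N$.
\end{Def}

A rule of level $N$ withholds the run with probability at most $(N/\alpha)e^{-\iota}$. As $N$ grows, $\delta^*_N$ increases from $\dpub=\E_T\Phi(k_T)$, the failure probability when the seed is public, to $\delta$. We omit $\mu$ when it is clear.

\section{Foundation of Automatic Analysis}
\label{sec:foundation}
The link between disclosure rules and simulation is a third experiment. Draw a list $L=(T_1,\ldots,T_\ell)$ of independent runs, give it to the adversary, and produce the release from a uniformly random entry. The optimal failure probability is
$$\dl_\ell=\E_L\,\Phi\Big(\frac1\ell\sum_{j=1}^\ell k_{T_j}\Big).$$
Giving away the list can only help the adversary, so $\dl_\ell\le\delta$. The analogous inequality for mutual information is the reason that seeds may be subsampled in \cite[Sections 4.2 and 4.3]{XD}. Our first theorem says how much the list gives away.

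\begin{Thm}
\label{thm:list}
For every oracle, prior, perturbation and $\alpha$, every $\ell\ge1$ and every $\eps\in(0,1)$,
$$\delta^*_{\eps^2\ell}-\eps\ \le\ \dl_\ell\ \le\ \delta^*_{6\ell/\eps^2}+\eps .$$
\end{Thm}
\begin{proof}
See Appendix~\ref{app:list}.
\end{proof}

A list protects the secret in two ways. Many runs may together imitate the true output distribution, or a single run may give similar releases on different secrets. These correspond to the two terms of $\Val_\mu(h)$. The right inequality shows that there is no third way, even when the secret space is much larger than the list.

Secrets can also be subsampled, and here the required sample size does not depend on the mechanism. A {\em lineup} is a sample $x_1,\ldots,x_s$ from $\D$. Let $\Phi_s$ be the functional of Definition~\ref{def:failure} with $\D$ replaced by the empirical distribution of the lineup. For any $F$, write $\|F\|=\E_X\int|F(X,z)|\,dz$.

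\begin{Lem}
\label{lem:lineup}
If $2\alpha s\ge1$, then for every $F\ge0$,
$$\Phi(F)\ \le\ \E\,\Phi_s(F)\ \le\ \Phi(F)+\frac{\|F\|}{\sqrt{2\alpha s}} .$$
\end{Lem}
\begin{proof}
See Appendix~\ref{app:lineup}.
\end{proof}

\section{Automatic Measurement of PAC Privacy}
\label{sec:measure}
We can now state the main result. All implied constants in it are absolute.

\begin{Thm}
\label{thm:main}
Let $0<\gamma\le\eps\le1/2$. The following hold for every prior, perturbation and $\alpha$.
\begin{enumerate}[label=(\alph*)]
\item Every $\gamma$-sound analyzer with $q\ge1$ seeds satisfies, on every oracle $\mu$,
$$\E\,\hat\delta\ \le\ \delta^*_{6q^2/\eps^3}(\mu)+3\eps .$$
\item For every oracle $\mu$ and $N\ge1$, there is a $\gamma$-sound analyzer with $O\big(\sqrt N\,\eps^{-7}\log(1/\gamma)\big)$ seeds whose output on $\mu$ is at least $\delta^*_N(\mu)-\eps$ with probability at least $1-\gamma$.
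\item For every $N\ge1$, one $\gamma$-sound analyzer with $O\big(N\eps^{-4}\log(1/\gamma)\big)$ seeds has the guarantee of (b) on all oracles at once.
\end{enumerate}
For a local perturbation, the analyzers in (b) and (c) evaluate each run on $O(1/(\alpha\eps^2))$ secrets.
\end{Thm}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

By (a) and (b), the number of seeds needed to prove a claim is the square root of the level at which the claim becomes true, up to the slack $\eps$. The oracles used to prove (a) consist of runs of $\mu$ itself. A promise that every run is bounded, as in \cite{XD}, therefore does not weaken it. We next describe the two analyzers.

\subsection{Measurement without a Model}
Algorithm~\ref{alg:lineup} plays the optimal attack against a lineup and a list. It needs only outputs of $\M$ and values of the noise density. It proves part (c) with $\eta=\eps/4$ and $\ell=\lceil N/\eta^2\rceil$.

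\begin{algorithm}[t]
\caption{$(1-\gamma)$-Confidence Measurement by Lineups}
\label{alg:lineup}
\begin{algorithmic}[1]
\STATE \textbf{Input:} An oracle, prior $\D$, perturbation $k$, rate $\alpha$, list size $\ell$, accuracy $\eta$ and confidence parameter $\gamma$.
\STATE Set $s=\lceil1/(2\alpha\eta^2)\rceil$ and $R=\lceil\log(1/\gamma)/(2\eta^2)\rceil$.
\FOR{each of $R$ independent rounds}
\STATE Draw secrets $x_1,\ldots,x_s$, runs $T_1,\ldots,T_\ell$ and a release $Z\sim k(\cdot|x_1,T_1)$.
\STATE Give $x_i$ the score $\sum_jk(Z|x_i,T_j)$. Sort the scores in decreasing order, breaking ties at random.
\STATE With $\mathrm{rk}$ the position of $x_1$, record $V=\min\{1,(\mathrm{rk}-\alpha s)_+\}$.
\ENDFOR
\STATE \textbf{Output:} $\hat\delta=(\bar V-2\eta)_+$, where $\bar V$ is the average of the recorded values.
\end{algorithmic}
\end{algorithm}

A deterministic mechanism has only one run, so $\dl_1=\delta$. Taking $\ell=1$ gives the following.

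\begin{Cor}
\label{cor:det}
For a deterministic mechanism and any local perturbation, $O\big(\log(1/\gamma)/(\alpha\eps^4)\big)$ evaluations yield $\hat\delta\in[\delta-\eps,\delta]$ with probability at least $1-2\gamma$.
\end{Cor}

No bound on the output and no assumption on its covariance is needed. The cost does grow with $1/\alpha$, so mutual information bounds remain useful when $\alpha$ is cryptographically small.

\begin{Rmk}
The linear dependence on $N$ in (c) is nearly necessary. Take a uniform bit and $\alpha=1/2$. Let $T(0)$ and $T(1)$ be independent samples from unknown distributions $P_0,P_1$ on $n$ points, released exactly. Then $\delta=(1-\mathcal D_{TV}(P_0\|P_1))/2$, and $\delta^*_{n/\eps}\ge\delta-\eps$ by \eqref{eq:threshold} below. An analyzer as in (c) thus estimates the total variation distance. For small constant accuracy this takes $\Omega(n/\log n)$ samples \cite{VV11,JHW}.
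\end{Rmk}

\subsection{Verification of an Untrusted Model}
In part (b) the analyzer holds a model $\mu$ of the oracle and a disclosure rule $h$. The published part of $\Val_\mu(h)$ is an average over single runs and is easy to estimate. The withheld part depends on $\E h_T$, which cannot be learned from $\sqrt N$ seeds. It can, however, be compared with the model by a collision statistic. Algorithm~\ref{alg:verify} does so in a norm weighted by $\E h_T+\nu/\alpha$, where the density $\nu$ plays the role of $p$. This norm controls all attacks at once, and its choice is what makes the number of seeds independent of $\alpha$.

\begin{algorithm}[t]
\caption{One Round of Model Verification}
\label{alg:verify}
\begin{algorithmic}[1]
\STATE \textbf{Input:} An oracle, a model $\mu$, a rule $h\le N\nu(z)/\alpha$ with $N\ge1$ and $\nu$ a probability density, and accuracy $\eta\in(0,1)$.
\STATE From the model, compute $m=\E_{T\sim\mu}h_T$ and $w=m+\nu/\alpha$. Let $\langle F,G\rangle=\E_X\int_{w>0}FG/w\,dz$.
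\STATE Draw two batches of $t=\lceil32\sqrt N/\eta^3\rceil$ runs from the oracle. Let $\bar h_1,\bar h_2$ be the batch averages of $h_T$.
\IF{$\langle\bar h_1-m,\bar h_2-m\rangle>\eta^2/2$}
\STATE \textbf{Output:} $V=0$.
\ELSE
\STATE Draw one more run $T$. \textbf{Output:} $V=\|h_T\|+\Phi(k_T-h_T)-\|m\|+\Phi(m)$.
\ENDIF
\end{algorithmic}
\end{algorithm}

A wrong model may lead to a weak guarantee, but it cannot break soundness. We make no claim about the cost of computing the integrals in Algorithm~\ref{alg:verify}.

\section{Optimal Automatic Perturbation}
\label{sec:control}
Theorem~\ref{thm:main} concerns a given perturbation of a single run. One might hope to do better by averaging runs, using other runs as noise, or calibrating on simulations that stay secret. We now allow all of these. In this section $\mathcal Y$ is a countable metric space, and releases lie in $\mathcal Y\cup\{\bot\}$, with $\bot$ at infinite distance from every output. We count seeds and do not restrict the evaluations of a run.

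\begin{Def}[Privatizer]
A privatizer with $q$ seeds receives the secret $X$ and the actual run $T$, draws $q$ more runs from the oracle, and outputs $Z$ by an arbitrary randomized rule. It is {\em $\delta_0$-safe} if, for every oracle, every attack on $Z$ fails with probability at least $\delta_0$. It is {\em $(r,\beta)$-accurate} on $\mu$ if $\Pr\big(\dist(Z,T(X))>r\big)\le\beta$ when the oracle is $\mu$.
\end{Def}

A procedure that calibrates noise so as to guarantee $\delta_0$ with confidence $1-\gamma$ is $(\delta_0-\gamma)$-safe. We compare privatizers with the following offline object.

\begin{Def}[List Scheme]
An $\ell$-list scheme maps a list $L=(T_1,\ldots,T_\ell)$, an index $J$ and the secret $X$ to a random release $Z$. Let $L\sim\mu^\ell$ and let $J$ be uniform. The scheme {\em achieves} $(\delta_0,r,\beta)$ if every attack on $(L,Z)$ fails with probability at least $\delta_0$, and $\Pr\big(\dist(Z,T_J(X))>r\big)\le\beta$.
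\end{Def}

We say that a perturbation has {\em radius} $r$ if $\dist(Z,T(x))\le r$ always.

\begin{Thm}
\label{thm:control}
Fix an oracle $\mu$, a prior, $\alpha$ and $\eps\in(0,1/2]$.
\begin{enumerate}[label=(\alph*)]
\item If a $\delta_0$-safe privatizer with $q$ seeds is $(r,\beta)$-accurate on $\mu$, then an $\ell$-list scheme with $\ell=\lceil(q+1)^2/\eps\rceil$ achieves $(\delta_0,r,\beta+\eps)$.
\item If an $\ell$-list scheme achieves $(\delta_0,r,\beta)$, then some perturbation of radius $4r$ has
$\delta^*_{18\ell/\eps^8}(\mu)\ge\delta_0-\beta-6\eps$.
\item If a perturbation of radius $r$ has $\delta^*_N(\mu)\ge\delta_0$ for some $N\ge1$, then a $(\delta_0-\eps)$-safe privatizer with $O(\sqrt N\eps^{-8})$ seeds is $(r,\eps)$-accurate on $\mu$.
\end{enumerate}
\end{Thm}
\begin{proof}
See Appendix~\ref{app:control}.
\end{proof}

The three parts form a cycle that starts with $q$ seeds and ends with $(q+1)\cdot\mathrm{poly}(1/\eps)$ seeds. Up to this slack and a factor of four, the least radius achievable automatically is therefore the least radius of a perturbation with $\delta^*_{q^2}\ge\delta_0$. With full knowledge of the mechanism, the constraint would be $\delta\ge\delta_0$. The cycle also shows that the propose-then-verify approach, suggested in \cite[Section 4.3]{XD} as a way to approximate the optimum, is as strong as any other.

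For a secret bit the optimum has a geometric form. Let
$$u_\ell(t)=\E_L\max_{\pi}\ \frac1\ell\,\#\big\{j:\dist\big(T_j(0),T_{\pi(j)}(1)\big)\le t\big\},$$
where $\pi$ ranges over permutations. This is a threshold version of the minimal-permutation distance of \cite{XD}.

\begin{Cor}
\label{cor:bit}
Let $X$ be a uniform bit and $\alpha=1/2$.
\begin{enumerate}[label=(\alph*)]
\item Some $\ell$-list scheme achieves $(u_\ell(r)/2,\,r,\,0)$. Every $\ell$-list scheme that achieves $(\delta_0,r,\beta)$ has $\delta_0\le u_\ell(2r)/2+\beta$.
\item For outputs in $\mathbb R^d$, additive noise $\mathcal N(0,\sigma^2\bm I_d)$ and $\eps\in(0,1)$,
$$\tfrac12u_\ell(\eps\sigma)-\eps\ \le\ \dl_\ell\ \le\ \tfrac12u_\ell\big(\sigma\sqrt{32\log(2\ell/\eps)}\big)+\eps .$$
\end{enumerate}
\end{Cor}
\begin{proof}
See Appendix~\ref{app:bit}.
\end{proof}

Thus, whenever $q$ seeds suffice to protect a bit, the outputs of about $q^2$ seeds can be matched at a comparable distance. For Gaussian noise and constant $\eps$, the matching distance determines the least provable $\sigma$ within a factor $O(\sqrt{\log q})$, in every dimension.

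\begin{Ex}[A Perfectly Private Mechanism]
Let $T(0)$ and $T(1)$ be independent and uniform in $\{0,1\}^d$, with the Hamming distance. The unperturbed output is independent of the secret. However, Hoeffding's inequality gives $u_\ell(d/4)\le\ell e^{-d/8}$. By Theorem~\ref{thm:control}(a) and Corollary~\ref{cor:bit}, a $0.4$-safe privatizer that is $(d/8,0.1)$-accurate on this oracle needs $\Omega(e^{d/16})$ seeds.
\end{Ex}

\section{Comparison between True and Provable Privacy}
\label{sec:compare}
When $\iota$ is concentrated, the provable guarantee jumps from one extreme to the other.

\begin{Cor}
\label{cor:threshold}
For every $N>0$,
\begin{equation}
\label{eq:threshold}
\delta-\Pr\big(\iota>\log(N/\alpha)\big)\ \le\ \delta^*_N\ \le\ \dpub+\E\min\big\{1,(N/\alpha)e^{-\iota}\big\}.
\end{equation}
Suppose further that $\M(X,\theta)$ is Gaussian with covariance $\Sigma$, and that independent noise $\mathcal N(0,\Sigma_{\bm B})$ with $\Sigma_{\bm B}\succ0$ is added. Let $0<\gamma\le\eps\le1/2$, and put
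$$I=\tfrac12\log\det(\bm I_d+\Sigma\Sigma_{\bm B}^{-1}),\qquad I_\pm=I\pm\sqrt{2I/\eps}.$$
Then a $\gamma$-sound analyzer with $O_{\eps,\gamma}(1+\sqrt\alpha\,e^{I_+/2})$ seeds outputs at least $\delta-2\eps$ with probability at least $1-\gamma$. Every $\gamma$-sound analyzer with $1\le q\le\eps^2\sqrt{\alpha/6}\;e^{I_-/2}$ seeds has $\E\hat\delta\le\dpub+5\eps$.
\end{Cor}
\begin{proof}
See Appendix~\ref{app:threshold}.
\end{proof}

In \cite{XD}, this log-determinant bounds the leakage of a deterministic mechanism. For a randomized mechanism it measures the cost of the proof. Below the threshold, conditioning on the seed is already optimal.

\begin{Ex}[Mean Estimation]
\label{ex:mean}
Consider the isotropic case of the example in \cite[Section 6]{XD} that exhibits a gap to the optimal perturbation. The records $x_1,\ldots,x_n$ are independent $\mathcal N(0,\bm I_d)$, with $2\le d\le n$, and the mechanism outputs their average. The secret is $x_1$ and the other records form the seed. Fix $\alpha$. With or without added noise,
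$$\delta\ge1-\alpha-\sqrt{d/(4(n-1))},$$
so the release is almost perfectly private when $d\ll n$. Now let $\max\{1,8\log(1/\alpha)\}\le\lambda\le d$, and add any nondegenerate Gaussian noise with $\E\|\bm B\|_2^2\le d^2/(\lambda n^2)$. Then
$$\dpub\le32/\lambda\qquad\text{and}\qquad I\ge(d/2)\log2 .$$
For fixed $\eps$, an analyzer therefore needs $2^{(1/4-o(1))d}$ seeds before $\E\hat\delta$ can exceed $32/\lambda+5\eps$. The scale $d^2/n^2$ is that of the Gaussian mechanism of DP for records of norm $\sqrt d$. The calculations are in Appendix~\ref{app:threshold}.
\end{Ex}

A reader who knows that the mechanism in Example~\ref{ex:mean} is an average can prove its privacy by hand. This suggests giving the analyzer the code. A {\em code analyzer} is a probabilistic polynomial-time algorithm that receives $1^b$ and a circuit for the mechanism, and is $\gamma$-sound on all circuits. We use the extremely lossy functions of Zhandry \cite{ELF}, which exist if the decisional Diffie--Hellman problem is exponentially hard. Their definition is recalled in Appendix~\ref{app:code}.

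\begin{Thm}
\label{thm:code}
Assume that extremely lossy functions exist. Let $(\M_b)$ be a polynomial-time uniform family of circuits, where $\M_b$ uses at most $b/2$ random bits and defines the oracle $\mu_b$. The prior, the perturbation and $\alpha$ may depend on $b$. There is an efficient randomized compiler $\M_b\mapsto\M'_b$ with two properties.
\begin{enumerate}[label=(\alph*)]
\item The oracle of $\M'_b$ has negligible expected total variation distance from $\mu_b$.
\item For every $\gamma$-sound code analyzer and constant $\eps>0$, there is a polynomial $N$ such that its output on $\M'_b$ satisfies $\E\hat\delta\le\delta^*_{N(b)}(\mu_b)+\gamma+\eps$ for all large $b$.
\end{enumerate}
\end{Thm}
\begin{proof}
See Appendix~\ref{app:code}.
\end{proof}

Particular programs can of course be analyzed. The theorem says that every efficient mechanism has an implementation on which reading the code is worth no more than polynomially many simulations.

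\section{Related Works}
\label{sec:related}
\textbf{PAC Privacy}: The framework, the subsampling of seeds, the minimal-permutation distance and the idea of verifying a proposed perturbation are due to Xiao and Devadas \cite{XD}, who use them as sufficient conditions. Sridhar, Xiao and Devadas \cite{SXD} make the calibration more efficient. Zhang and Vorobeychik \cite{ZV} quantify the slack of the Gaussian bound and optimize over non-Gaussian noise. Zhu, Sridhar and Devadas \cite{ZSD} obtain adaptive composition by tracking the posterior. These works design particular analyzers, whereas we bound all analyzers on each instance. Bounds on reconstruction in terms of the prior success rate are also studied in \cite{BCH,HBM}. Ranking candidates by likelihood, as Algorithm~\ref{alg:lineup} does, is standard in side-channel evaluation \cite{SMY}.

\smallskip\noindent\textbf{Testing Privacy and Distributions}: The closest earlier work is that of Gilbert and McMillan \cite{GM}, who test DP by sampling, with and without an untrusted description of the algorithm. Liu and Oh \cite{LO} give minimax rates for estimating approximate DP. These works concern finite output alphabets. The contrast between square-root and nearly linear sample sizes is familiar from identity testing \cite{GR,VV17} and distance estimation \cite{VV11}. Algorithm~\ref{alg:verify} is a collision test \cite{GR} in kernel form \cite{Gretton}. What is new here is the quantity $\delta^*_N$ that replaces the alphabet size. It accounts for added noise, reuse of seeds and an arbitrary prior, and it is tight for each mechanism. Testing the output distribution for identity would not be tight: a mechanism that outputs its own long seed is expensive to test, yet it is provably private at once.

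\smallskip\noindent\textbf{Limits of Information Estimation}: McAllester and Stratos \cite{MS} show that distribution-free lower bounds on entropy from $q$ samples cannot exceed $O(\log q)$. Their argument replaces a distribution by one of support about $q^2$, as do the small-range distributions of \cite{SR}. We use the same birthday step in Theorems~\ref{thm:main}(a) and~\ref{thm:control}(a). Goldfeld et al.\ \cite{GGNP} prove that estimating entropy under Gaussian noise is exponentially hard in the dimension in the worst case. The left inequality of Theorem~\ref{thm:list} is a soft-covering argument in the style of Han and Verd\'u \cite{HV}. A list can be private without covering the output distribution, which is why the right inequality needs a different argument.

\smallskip\noindent\textbf{Noiseless Privacy and Black-Box DP}: Noiseless and distributional privacy \cite{noiseless,coupled} prove analytically that the entropy of other records can replace noise. Our results give the cost of finding such proofs by simulation. The query complexity of making a black-box function differentially private is studied in \cite{LRSS,SS}. There the guarantee is worst-case over datasets, and the queries are subsets of the input.

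\section{Conclusions and Prospects}
\label{sec:conclusion}
We have characterized the PAC Privacy guarantees that simulation can prove and the perturbations that it can achieve. Mutual information and Gaussian bounds can be dispensed with when $1/\alpha$ evaluations are affordable. The limit on intrinsic randomness cannot be avoided, and it sits at $\log(q^2/\alpha)$ nats. Several questions lie outside our results.

\smallskip\noindent\textbf{Structured Seeds}: Our analyzers draw a seed as a whole. One that resamples single records, or single iterations of an algorithm, may do better on structured mechanisms. Theorem~\ref{thm:code} rules out a general improvement, but it does not say which structures help.

\smallskip\noindent\textbf{A Single Criterion}: We certify all criteria with a given prior success rate. The list experiment also limits what can be proved about one fixed $\rho$ on a large secret space, but we have not shown that this limit is attained.

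\smallskip\noindent\textbf{Computation and Constants}: Theorem~\ref{thm:main}(b) and Theorem~\ref{thm:control} count seeds rather than running time. It would be useful to find the optimal perturbation efficiently, to remove the factor of four, and to determine the right powers of $1/\eps$.

\begin{thebibliography}{99}
\bibitem{BCH} B. Balle, G. Cherubin, J. Hayes. Reconstructing training data with informed adversaries. IEEE S\&P, 2022.
\bibitem{coupled} R. Bassily, A. Groce, J. Katz, A. Smith. Coupled-worlds privacy: Exploiting adversarial uncertainty in statistical data privacy. FOCS, 2013.
\bibitem{noiseless} R. Bhaskar, A. Bhowmick, V. Goyal, S. Laxman, A. Thakurta. Noiseless database privacy. ASIACRYPT, 2011.
\bibitem{GM} A. C. Gilbert, A. McMillan. Property testing for differential privacy. Allerton, 2018.
\bibitem{GGNP} Z. Goldfeld, K. Greenewald, J. Niles-Weed, Y. Polyanskiy. Convergence of smoothed empirical measures with applications to entropy estimation. IEEE Trans. Inf. Theory, 2020.
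\bibitem{GR} O. Goldreich, D. Ron. On testing expansion in bounded-degree graphs. ECCC TR00-020, 2000.
\bibitem{Gretton} A. Gretton, K. Borgwardt, M. Rasch, B. Sch\"olkopf, A. Smola. A kernel two-sample test. JMLR, 2012.
\bibitem{HV} T. S. Han, S. Verd\'u. Approximation theory of output statistics. IEEE Trans. Inf. Theory, 1993.
\bibitem{HILL} J. H{\aa}stad, R. Impagliazzo, L. Levin, M. Luby. A pseudorandom generator from any one-way function. SIAM J. Comput., 1999.
\bibitem{HBM} J. Hayes, B. Balle, S. Mahloujifar. Bounding training data reconstruction in DP-SGD. NeurIPS, 2023.
\bibitem{JHW} J. Jiao, Y. Han, T. Weissman. Minimax estimation of the $L_1$ distance. IEEE Trans. Inf. Theory, 2018.
\bibitem{LRSS} E. Linder, S. Raskhodnikova, A. Smith, T. Steinke. Privately evaluating untrusted black-box functions. arXiv:2503.19268, 2025.
\bibitem{LO} X. Liu, S. Oh. Minimax optimal estimation of approximate differential privacy on neighboring databases. NeurIPS, 2019.
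\bibitem{MS} D. McAllester, K. Stratos. Formal limitations on the measurement of mutual information. AISTATS, 2020.
\bibitem{SXD} M. Sridhar, H. Xiao, S. Devadas. PAC-private algorithms. IEEE S\&P, 2025.
\bibitem{SMY} F.-X. Standaert, T. Malkin, M. Yung. A unified framework for the analysis of side-channel key recovery attacks. EUROCRYPT, 2009.
\bibitem{SS} G. F. Steinke, T. Steinke. Privately estimating black-box statistics. arXiv:2510.00322, 2025.
\bibitem{VV11} G. Valiant, P. Valiant. The power of linear estimators. FOCS, 2011.
\bibitem{VV17} G. Valiant, P. Valiant. An automatic inequality prover and instance optimal identity testing. SIAM J. Comput., 2017.
\bibitem{XD} H. Xiao, S. Devadas. PAC Privacy: Automatic privacy measurement and control of data processing. CRYPTO, 2023. arXiv:2210.03458.
\bibitem{SR} M. Zhandry. How to construct quantum random functions. FOCS, 2012.
\bibitem{ELF} M. Zhandry. The magic of ELFs. CRYPTO, 2016.
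\bibitem{ZV} T. Zhang, Y. Vorobeychik. Breaking the Gaussian barrier: Residual-PAC Privacy for automatic privatization. arXiv:2506.06530, 2025.
\bibitem{ZSD} X. Zhu, M. Sridhar, S. Devadas. Private prediction via PAC Privacy. arXiv:2601.14033, 2026.
\end{thebibliography}

\newpage
\appendix
\begin{center}
{\Large\bf Appendix}
\end{center}

\section{Proof of Lemma \ref{lem:lineup}}
\label{app:lineup}
We first collect the properties of $\Phi$ that are used throughout. For an integrable $f:\mathcal X\to[0,\infty)$, define
$$\phi(f)=\int_0^\infty\big(\D(f>u)-\alpha\big)_+\,du .$$

\begin{Lem}
\label{lem:phi}
We have $\Phi(F)=\int\phi(F(\cdot,z))\,dz$. Moreover:
\begin{enumerate}[label=(\roman*)]
\item $\phi$ and $\Phi$ are nonnegative, monotone, positively homogeneous, superadditive and concave.
\item $|\phi(f)-\phi(g)|\le\E_X|f-g|$ and $|\Phi(F)-\Phi(G)|\le\|F-G\|$.
\item Randomized post-processing of $z$ does not decrease $\Phi$.
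\item If $f=g$ outside a set $E\subseteq\mathcal X$, then $\phi(f)\le\phi(g)+\D(E)\,\E_Xf/\alpha$.
\end{enumerate}
\end{Lem}
\begin{proof}
If $0\le A\le1$ and $\E_XA\le\alpha$, then
$$\E_X[(1-A)f]=\int_0^\infty\E_X\big[(1-A)\bm1\{f>u\}\big]\,du\ \ge\ \phi(f).$$
Equality holds when $A$ is $1$ above the upper $\alpha$-quantile of $f$, is $0$ below it, and has mean $\alpha$. Applying this for each $z$ gives the formula for $\Phi$. Both functionals are therefore infima of linear functionals with coefficients in $[0,1]$, which gives (i) and (ii). An attack on a post-processed release, averaged over the post-processing, is an attack on the original release. This gives (iii).

For (iv), we have $\D(f>u)\le\D(g>u)+\D(E)$. The integrand of $\phi(f)$ thus exceeds that of $\phi(g)$ by at most $\D(E)$. By Markov's inequality it vanishes for $u>\E_Xf/\alpha$.
\end{proof}

Superadditivity and Jensen's inequality give, for every oracle $\mu$ and every disclosure rule $h$,
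\begin{equation}
\label{eq:valid}
\Val_\mu(h)\le\delta(\mu)\qquad\text{and}\qquad\dl_\ell(\mu)\le\delta(\mu).
\end{equation}

We now prove Lemma~\ref{lem:lineup}. Fix $z$ and $u$. Let $v=\D(F(\cdot,z)>u)$, and let $\hat v$ be the corresponding fraction of the lineup. Then $\E\hat v=v$ and $\Var\hat v\le v/s$. By Jensen's inequality, the difference $\Delta=\E(\hat v-\alpha)_+-(v-\alpha)_+$ is nonnegative. If $v\ge\alpha/2$, then
$$\Delta\le\E(\hat v-v)_+\le\tfrac12\sqrt{v/s}\le v/\sqrt{2\alpha s}.$$
If $v<\alpha/2$, the inequality $(y-c)_+\le y^2/(4c)$ with $c=\alpha-v$ gives
$$\Delta\le\frac{v/s}{4(\alpha-v)}\le\frac v{2\alpha s}\le\frac v{\sqrt{2\alpha s}} .$$
The integral of $v$ over $u$ and $z$ is $\|F\|$, and the lemma follows. \qed

\section{Proof of Theorem \ref{thm:list}}
\label{app:list}
We prove each inequality in a slightly more general form, which is needed later. The theorem is the case $\nu=p$ of Lemma~\ref{lem:cover} together with the case of equal weights in Lemma~\ref{lem:split}.

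\begin{Lem}
\label{lem:cover}
If a disclosure rule satisfies $h\le N\nu(z)/\alpha$ for some probability density $\nu$, then $\dl_\ell\ge\Val_\mu(h)-\sqrt{N/\ell}$.
\end{Lem}
\begin{proof}
Let $m=\E h_T$, $\bar h=\frac1\ell\sum_jh_{T_j}$ and $g=\bar h-m$. By superadditivity,
$$\dl_\ell\ge\E\,\Phi(\bar h)+\E\,\Phi(k_T-h_T).$$
Write $\Phi(F)=\|F\|-\Psi(F)$, where $\Psi(F)=\sup_A\E_X\int AF\,dz$. Since $\E\|\bar h\|=\|m\|$, it suffices to bound $\E\Psi(\bar h)-\Psi(m)$. For every attack and every $z$, Cauchy--Schwarz gives $\E_X[A|g|]\le\sqrt{\alpha\E_Xg^2}$. Also $\E_Lg^2\le\E h_T^2/\ell\le N\nu m/(\alpha\ell)$ pointwise, and $\E_Xm\le p$. Hence
$$\E\Psi(\bar h)-\Psi(m)\le\int\sqrt{\frac N\ell\,\nu(z)p(z)}\,dz\le\sqrt{\frac N\ell}.\qedhere$$
\end{proof}

\begin{Lem}
\label{lem:split}
Let $T_1,\ldots,T_\ell$ be pairwise independent with law $\mu$, and let $\omega_1,\ldots,\omega_\ell$ be fixed positive weights with sum $1$. For $\eps\in(0,1)$ there is a rule $h$ of level $6\ell/\eps^2$ with
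$$\E\,\Phi\Big(\sum_j\omega_jk_{T_j}\Big)\le\Val_\mu(h)+\eps .$$
\end{Lem}
\begin{proof}
Put $a=2/\eps$ and $b=6/\eps^2$. Where $p(z)=0$, set $h=0$; such $z$ contribute nothing to either side. Now fix $z$ with $p=p(z)>0$, and regard $k_T$ as a function of $x$ alone. Its mean $e_T=\E_Xk_T$ satisfies $\E e_T=p$. Call $T$ {\em $j$-heavy} if $\omega_je_T>ap$, and {\em $j$-light} otherwise. For every run $T$, define
$$h^j_T=\bm1\{T\text{ is $j$-light}\}\,\min\Big\{k_T,\frac{bp}{\alpha\omega_j}\Big\},\qquad h_T=\sum_j\omega_jh^j_T .$$
Then $h_T\le k_T$ and $h_T\le\ell bp/\alpha$, so $h$ has the required level.

Call the index $j$ heavy if $T_j$ is $j$-heavy, and light otherwise. Let $W=\sum_{j\text{ light}}\omega_je_{T_j}$. We claim that
\begin{equation}
\label{eq:pointwise}
\phi\Big(\sum_j\omega_jk_{T_j}\Big)\le\phi\Big(\sum_j\omega_jh^j_{T_j}\Big)+\frac{W^2}{bp}+\sum_{j\text{ heavy}}\Big(\omega_j\phi(k_{T_j})+\sum_{i\ne j}\omega_ie_{T_i}\Big).
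\end{equation}
All terms on the right are nonnegative. If some $j$ is heavy, its term alone bounds the left side, by Lemma~\ref{lem:phi}(ii). If no index is heavy, then $\sum_j\omega_jk_{T_j}$ has mean $W$. It agrees with $\sum_j\omega_jh^j_{T_j}$ outside the set of $x$ at which some $\omega_jk_{T_j}$ exceeds $bp/\alpha$. By Markov's inequality this set has measure at most $\alpha W/(bp)$. Lemma~\ref{lem:phi}(iv) now gives \eqref{eq:pointwise}.

We take expectations term by term. By Jensen's inequality, the first term contributes at most $\phi(\E h_T)$. By pairwise independence and the definition of a light index,
$$\E W^2\le p^2+\sum_jap\cdot\omega_jp=(1+a)p^2,$$
so the second term contributes at most $(1+a)p/b\le\eps p/2$. Next, $k_T-h_T\ge k_T\sum_j\omega_j\bm1\{T\text{ is $j$-heavy}\}$. Monotonicity and homogeneity therefore give
$$\E\sum_{j\text{ heavy}}\omega_j\phi(k_{T_j})\le\E\,\phi(k_T-h_T).$$
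Finally, $j$ is heavy with probability at most $\omega_j/a$. Pairwise independence bounds the expectation of the remaining double sum by $p/a=\eps p/2$. Integrating over $z$ completes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm:main} and Corollary \ref{cor:det}}
\label{app:main}
\textbf{Part (a).} Let $\ell=\lceil q^2/(2\eps)\rceil\le q^2/\eps$. Draw $L\sim\mu^\ell$, and run the analyzer on the oracle $\mu_L$ that picks a uniform entry of $L$. Soundness holds for each $\mu_L$, and $\hat\delta\le1$. The expected output is therefore at most $\E_L\delta(\mu_L)+\gamma=\dl_\ell+\gamma$.

The $q$ sampled indices are distinct except with probability at most $q^2/(2\ell)\le\eps$. Conditioned on their being distinct, the analyzer sees $q$ independent runs from $\mu$. Its expected output on $\mu$ is thus at most $\dl_\ell+\gamma+\eps$. Theorem~\ref{thm:list} and $\gamma\le\eps$ give the claim.

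\medskip\noindent\textbf{Part (c) and Corollary~\ref{cor:det}.} Consider one round of Algorithm~\ref{alg:lineup}. By symmetry, the law of $V$ is unchanged if the actual secret and run have uniformly random indices. Condition on the lineup and the list. The credit $1-V$ is then an attack for the lineup prior that spends its mass $\alpha$ on the largest likelihoods. By the proof of Lemma~\ref{lem:phi}, it is optimal. Hence $\E V=\E\,\Phi_s(\frac1\ell\sum_jk_{T_j})$, and Lemma~\ref{lem:lineup} gives
$$\dl_\ell\le\E V\le\dl_\ell+\eta .$$
By Hoeffding's inequality, each of the events $\bar V>\E V+\eta$ and $\bar V<\E V-\eta$ has probability at most $\gamma$. Outside the first event, $\hat\delta\le\dl_\ell\le\delta$, which is soundness. Outside the second, $\hat\delta\ge\dl_\ell-3\eta$. With $\ell=\lceil N/\eta^2\rceil$, Theorem~\ref{thm:list} gives $\dl_\ell\ge\delta^*_N-\eta$. Taking $\eta=\eps/4$ proves (c), with $\ell R$ seeds. For a deterministic mechanism take $\ell=1$. Then $\dl_1=\delta$, and the algorithm makes $sR$ evaluations.

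\medskip\noindent\textbf{Part (b).} We first analyze a single round of verification.

\begin{Lem}
\label{lem:verify}
The output of Algorithm~\ref{alg:verify} lies in $[-1,1]$. On every oracle $\mu'$ it satisfies $\E V\le\delta(\mu')+2\eta$. On the oracle $\mu$ it satisfies $\E V\ge\Val_\mu(h)-\eta$.
\end{Lem}
\begin{proof}
Let $|\cdot|$ be the norm of the inner product in Algorithm~\ref{alg:verify}. Every $h_T$ vanishes where $w=0$. Put $m'=\E_{T\sim\mu'}h_T$ and $g=m'-m$, and let $\Psi$ be as in the proof of Lemma~\ref{lem:cover}. If the test passes, the output is
$$V_0=\|h_T\|+\Phi(k_T-h_T)-\Psi(m)\in[-1,1],$$
which is independent of the test. Its mean is $\Val_{\mu'}(h)+\Psi(m')-\Psi(m)$. Every attack satisfies $\E_X\int A^2w\,dz\le\|m\|+1\le2$. By Cauchy--Schwarz, $|\Psi(m')-\Psi(m)|\le\sqrt2\,|g|$. Together with \eqref{eq:valid}, this gives
\begin{equation}
\label{eq:v0}
\E V_0\le\delta(\mu')+\sqrt2\,|g| .
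\end{equation}

We next study the statistic $U=\langle\bar h_1-m,\bar h_2-m\rangle$. Since $m\le w$, we have $|m|^2\le\|m\|\le1$. Since $h_T\le Nw$, we have $0\le\langle h_T,h_{T'}\rangle\le N$ for all runs $T,T'$. Let $\Gamma$ be the covariance operator of $h_T$ under $\mu'$. It lies between $0$ and the second moment operator. For independent $T,T'\sim\mu'$, its Hilbert--Schmidt norm therefore satisfies
$$\|\Gamma\|_{HS}^2\le\E\langle h_T,h_{T'}\rangle^2\le N\,\E\langle h_T,h_{T'}\rangle=N|m'|^2\le N(1+|g|)^2 .$$
The two batches are independent. With $\kappa=\eta^3(1+|g|)/32\ge\|\Gamma\|_{HS}/t$, we obtain
$$\E U=|g|^2,\qquad\Var U=\frac{2\langle g,\Gamma g\rangle}t+\frac{\|\Gamma\|_{HS}^2}{t^2}\le2\kappa|g|^2+\kappa^2 .$$

If $|g|\ge\eta$, then $\eta^2(1+|g|)\le2|g|^2$. Hence $\kappa\le\eta|g|^2/16$ and $\Var U\le\eta|g|^4/4$. Passing requires $U\le|g|^2/2$, which has probability at most $\eta$ by Chebyshev's inequality. So $\E V\le\eta$. If $|g|<\eta$, then \eqref{eq:v0} gives $\E V=\Pr(\text{pass})\,\E V_0\le\delta(\mu')+2\eta$.

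If $\mu'=\mu$, then $g=0$ and $\E V_0=\Val_\mu(h)\in[0,1]$. The test fails with probability at most $4\kappa^2/\eta^4\le\eta$, which proves the last claim.
\end{proof}

Set $\eta=\eps/8$, $s=\lceil1/(2\alpha\eta^2)\rceil$ and $\ell=\lceil N/\eta^2\rceil$. In each round, the analyzer draws a lineup of $s$ secrets and takes its empirical distribution as the prior. For this prior and the model $\mu$, it forms the rule $h$ of Lemma~\ref{lem:split}, with $\ell$ equal weights and accuracy $\eta$. This rule is defined on all runs and has level at most $12N/\eta^4$. The analyzer then runs Algorithm~\ref{alg:verify} at that level, with $\nu$ the density of the release under the model and the lineup prior. A round uses $O(\sqrt N/\eta^5)$ seeds, and it needs $k(\cdot|x,T)$ only for $x$ in the lineup.

On any oracle $\mu'$, Lemmas~\ref{lem:verify} and~\ref{lem:lineup} give $\E V\le\delta(\mu')+3\eta$. On $\mu$, Lemmas~\ref{lem:verify} and~\ref{lem:split}, followed by Lemma~\ref{lem:lineup} and Theorem~\ref{thm:list}, give
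$$\E V\ge\E\,\Phi_s\Big(\frac1\ell\sum_jk_{T_j}\Big)-2\eta\ge\dl_\ell-2\eta\ge\delta^*_N-3\eta .$$
The analyzer averages $\lceil2\log(1/\gamma)/\eta^2\rceil$ independent rounds and outputs $(\bar V-4\eta)_+$. By Hoeffding's inequality, a deviation of $\bar V$ by more than $\eta$ in a given direction has probability at most $\gamma$. The analyzer is therefore $\gamma$-sound, and on $\mu$ it outputs at least $\delta^*_N-8\eta$ with probability at least $1-\gamma$. \qed

\section{Proof of Theorem \ref{thm:control}}
\label{app:control}
\textbf{Part (a).} Given $L$, $J$ and $X$, run the privatizer with actual run $T_J$ on the oracle $\mu_L$ that picks a uniform entry of $L$. For each $L$, safety on $\mu_L$ says that every attack fails with probability at least $\delta_0$. Except with probability $\eps$, the index $J$ and the $q$ sampled indices are distinct. Conditioned on that event, the experiment is the privatizer's experiment on $\mu$. The distance therefore exceeds $r$ with probability at most $\beta+\eps$.

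\medskip\noindent\textbf{Part (b).} The plan is to simulate the list scheme on a private list. If its release points to one run, we can afford to publish that run. Otherwise several runs have outputs near the release, and we round it to a random codebook.

{\em Step 1: discarding outcomes.} Let $Z_0$ be the release of the list scheme. Fix $L$, and write $P(z|x)$ and $P(z)$ for the conditional and marginal laws of $Z_0$. Call an outcome $(x,j,z)$ {\em good} if
$$\dist(z,T_j(x))\le r\qquad\text{and}\qquad P(z|x)\le P(z)/(\alpha\eps).$$
Let $g_j(z)=\Pr(J=j,\,Z_0=z,\,\text{good}\mid L)$, and let $j^*=j^*(L,z)$ be the first index that maximizes it. Call $z$ {\em pinned} if $\sum_{j\ne j^*}g_j(z)\le\eps P(z)$. An outcome is {\em kept} if it is good and, in case $z$ is pinned, $j=j^*$. Put
$$G_L(x,z)=\Pr(Z_0=z,\,\text{kept}\mid X=x,L).$$
For each $z$, the second condition for goodness fails on a set of secrets of measure at most $\alpha\eps$. By Lemma~\ref{lem:phi}(iv), removing these outcomes lowers $\Phi$ by at most $\eps$. The other discarded outcomes have probability at most $\beta+\eps$ on average over $L$. By Lemma~\ref{lem:phi}(ii),
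\begin{equation}
\label{eq:kept}
\E_L\Phi(G_L)\ge\delta_0-\beta-2\eps .
\end{equation}

{\em Step 2: the perturbation.} Let $\nu$ be the law of $T(X)$ under $\mu$, and let $c=\lceil\ell/(\alpha\eps^4)\rceil$. On input $(x,T)$, the perturbation chooses $J$ uniformly, sets $T_J=T$, fills the rest of $L$ with independent draws from $\mu$, and draws $Z_0$. It also draws a codebook of $c$ independent points from $\nu$. These draws are internal randomness of the perturbation and do not use the oracle. With $Y=T(x)$, it proceeds as follows.
\begin{enumerate}[label=(\roman*)]
\item If the outcome is kept and $Z_0$ is pinned, it releases $Z_0$.
\item If the outcome is kept and $Z_0$ is not pinned, it releases the codeword nearest to $Z_0$, provided that this codeword is within $4r$ of $Y$.
\item In all other cases it releases $Y$.
\end{enumerate}
The radius is at most $4r$. Let $h$ be the rule that withholds $T$ exactly when a codeword is released under (ii). A given $z$ lies in the codebook with probability at most $c\,\nu(z)$, so
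\begin{equation}
\label{eq:codelevel}
h\le c\,\nu\le(2\ell/\eps^4)\,\nu/\alpha .
\end{equation}

{\em Step 3: the proviso rarely fails.} Let $X\sim\D$ and $T\sim\mu$, and consider a kept outcome with $Z_0=z$ not pinned. Let $\mathcal B$ be the closed ball of radius $2r$ around $Y$. If $\mathcal B$ contains a codeword, then the nearest codeword is within $3r$ of $z$, and hence within $4r$ of $Y$. The definition of goodness gives
$$g_j(z)\le\frac{P(z)}{\alpha\eps}\,\D\{x:\dist(z,T_j(x))\le r\}.$$
Also $\sum_{j\ne J}g_j(z)\ge\sum_{j\ne j^*}g_j(z)>\eps P(z)$. Since $\dist(z,Y)\le r$, it follows that
$$S:=\sum_{j\ne J}\D\{x:T_j(x)\in\mathcal B\}>\alpha\eps^2 .$$
Thus the proviso can fail only if $S>\alpha\eps^2$ and the codebook misses $\mathcal B$. Now condition on $Y$ alone. The other runs are independent of $Y$, so $\E[S\mid Y]\le\ell\nu(\mathcal B)$. If $\nu(\mathcal B)\le\alpha\eps^3/\ell$, Markov's inequality gives $\Pr(S>\alpha\eps^2\mid Y)\le\eps$. Otherwise the codebook misses $\mathcal B$ with probability at most $e^{-1/\eps}\le\eps$. The proviso therefore fails with probability at most $\eps$.

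{\em Step 4: the value of the rule.} Under $h$, the adversary sees either $(Z,T)$ or $Z$ alone. Define an ideal view as $(Z_0,T_{j^*})$ if $Z_0$ is pinned, and as the nearest codeword alone otherwise. The ideal view is a randomized function of $(L,Z_0)$. On kept outcomes it equals the real view unless the proviso fails. Any attack on the real view, applied to the ideal view and averaged over the codebook, is an attack on $(L,Z_0)$. Its failure probability restricted to kept outcomes is at least $\E_L\Phi(G_L)$. By \eqref{eq:kept} and Step 3,
$$\Val_\mu(h)\ge\delta_0-\beta-3\eps .$$
Let $\ell'=\lceil2\ell/\eps^6\rceil\le3\ell/\eps^6$. For the new perturbation, \eqref{eq:codelevel} and Lemma~\ref{lem:cover} give $\dl_{\ell'}\ge\Val_\mu(h)-\eps$. Theorem~\ref{thm:list} gives $\delta^*_{18\ell/\eps^8}\ge\dl_{\ell'}-\eps$, and (b) follows.

\medskip\noindent\textbf{Part (c).} Run the analyzer of Theorem~\ref{thm:main}(b) with $\gamma=\eps$ on fresh seeds. If $\hat\delta\ge\delta_0-\eps$, apply the perturbation to the actual run. Otherwise release $\bot$. This is $(r,\eps)$-accurate on $\mu$.

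On any oracle $\mu'$, the decision is independent of $(X,T)$. The release is thus a mixture of the perturbed output and a constant, and attacks on a constant fail with probability at least $1-\alpha\ge\delta_0$. If $\delta(\mu')\ge\delta_0-\eps$, safety follows from the concavity of $\Phi$. Otherwise soundness shows that $\bot$ is released with probability at least $1-\eps$. Every attack then fails with probability at least $(1-\eps)(1-\alpha)\ge\delta_0-\eps$. \qed

\section{Proof of Corollary \ref{cor:bit}}
\label{app:bit}
For a uniform bit and $\alpha=1/2$, Lemma~\ref{lem:phi} gives $\Phi(F)=\frac12\int\min\{F(0,z),F(1,z)\}\,dz$.

\medskip\noindent\textbf{Part (a).} Take an optimal permutation $\pi$ at distance $r$. For each pair matched within that distance, release $T_j(0)$ on both $(X,J)=(0,j)$ and $(X,J)=(1,\pi(j))$. In all other cases release $T_J(X)$. This achieves $(u_\ell(r)/2,r,0)$.

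Conversely, fix a scheme and a list $L$, and let $\beta_L$ be the conditional probability that the distance exceeds $r$. With $P(z|x)$ the law of the release given $L$, assign to $(j,j',z)$ the weight
$$\min\{P(z|0),P(z|1)\}\cdot\Pr(J=j\mid z,X=0)\cdot\Pr(J=j'\mid z,X=1).$$
The total weight is $2\Phi(P)$, and the weight on any one $j$, or any one $j'$, is at most $1/\ell$. Triples in which $z$ is farther than $r$ from $T_j(0)$ or from $T_{j'}(1)$ have total weight at most $2\beta_L$. The remaining weights, summed over $z$ and multiplied by $\ell$, form a fractional matching on pairs at distance at most $2r$. A bipartite graph has an integral matching at least as large as any fractional one. Averaging over $L$ gives $2\delta_0-2\beta\le u_\ell(2r)$.

\medskip\noindent\textbf{Part (b).} Two Gaussians with covariance $\sigma^2\bm I_d$ and centers within $\eps\sigma$ overlap by at least $1-\eps$. Summing over matched pairs gives the lower bound.

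For the upper bound, round the release to the nearest of the $2\ell$ outputs in the list. This does not decrease $\Phi$. An output farther than $r$ from the actual one is preferred to it with probability at most $e^{-r^2/(8\sigma^2)}$. With $r=\sigma\sqrt{8\log(2\ell/\eps)}$, we obtain a list scheme that achieves $(\dl_\ell,r,\eps)$. Its release is discrete given $L$, so the argument of part (a) applies. \qed

\section{Proof of Corollary \ref{cor:threshold} and Example \ref{ex:mean}}
\label{app:threshold}
The rule $h=k\,\bm1\{k\le Np/\alpha\}$ has level $N$, and $\|\E k_T-\E h_T\|=\Pr(\iota>\log(N/\alpha))$. Lemma~\ref{lem:phi}(ii) gives the left inequality of \eqref{eq:threshold}. For any rule of level $N$, we have $\E\,\Phi(k_T-h_T)\le\dpub$ by monotonicity, and
$$\Phi(\E h_T)\le\|\E h_T\|\le\E\min\{1,(N/\alpha)e^{-\iota}\}.$$
This gives the right inequality.

In the Gaussian case, let $s_1,\ldots,s_d$ be the eigenvalues of $\Sigma_{\bm B}^{-1/2}\Sigma\,\Sigma_{\bm B}^{-1/2}$. After a linear change of coordinates,
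$$\iota=\frac12\sum_i\big(\log(1+s_i)+U_i^2-B_i^2\big),$$
where the pairs $(U_i,B_i)$ are independent, and each consists of two standard normals with correlation $(1+s_i)^{-1/2}$. Hence
\begin{equation}
\label{eq:var}
\E\iota=I,\qquad\Var\iota=\sum_i\frac{s_i}{1+s_i}\le2I .
\end{equation}
By Chebyshev's inequality, $\iota\in[I_-,I_+]$ except with probability $\eps$. For $N=\max\{1,\alpha e^{I_+}\}$, \eqref{eq:threshold} gives $\delta^*_N\ge\delta-\eps$, and Theorem~\ref{thm:main}(b) applies. For $N=6q^2/\eps^3$, the assumed bound on $q$ gives $(N/\alpha)e^{-I_-}\le\eps$. Then $\delta^*_N\le\dpub+2\eps$, and Theorem~\ref{thm:main}(a) applies.

We turn to Example~\ref{ex:mean}. Here $\MI(x_1;Z)\le\frac d2\log\frac n{n-1}\le\frac d{2(n-1)}$. An attack succeeds with probability at most $\alpha$ when $x_1$ and $Z$ are independent, so Pinsker's inequality gives the bound on $\delta$.

The output has covariance $\bm I_d/n$, and the eigenvalues of $\Sigma_{\bm B}$ have average at most $d/(\lambda n^2)$. For $a>0$, the function $y\mapsto\log(1+a/y)$ is convex and decreasing. Hence $I\ge\frac d2\log(1+\lambda n/d)\ge\frac d2\log2$.

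Given the seed, the output is Gaussian with covariance $\bm I_d/n^2$. Let $\iota'$ be the information density between $x_1$ and $Z$ given the seed. In the same way, its mean satisfies $I'\ge\frac d2\log(1+\lambda/d)\ge\lambda/4\ge2\log(1/\alpha)$. By Markov's inequality, $\bm1\{\iota'>\log(1/\alpha)\}$ is an attack when the seed is public. Applying \eqref{eq:var} to $\iota'$ gives
$$\dpub\le\Pr(\iota'\le I'/2)\le8/I'\le32/\lambda .\qed$$

\section{Proof of Theorem \ref{thm:code}}
\label{app:code}
An extremely lossy function \cite{ELF} is a generator $\mathsf{Gen}(b,\ell)$, for $\ell\le2^b$, that outputs a function $f$ on $\{0,1\}^b$ with the following properties.
\begin{enumerate}[label=(\roman*)]
\item The output length and the evaluation time of $f$ are polynomial in $b$ and independent of $\ell$.
\item Except with negligible probability, $f$ is injective when $\ell=2^b$, and for every $\ell$ its image has at most $\ell$ points.
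\item For every polynomial time bound and inverse-polynomial advantage, there is a polynomial $\ell(b)$ such that no algorithm within that time bound distinguishes $\mathsf{Gen}(b,2^b)$ from $\mathsf{Gen}(b,\ell(b))$ with that advantage.
\end{enumerate}

The compiler draws $f\gets\mathsf{Gen}(b,2^b)$ and a pairwise independent hash function $H$ from the output space of $f$ to the seed space of $\M_b$. It outputs the circuit
$$\M'_b(x,\theta')=\M_b\big(x,H(f(\theta'))\big),\qquad\theta'\in\{0,1\}^b .$$
If $f$ is injective, then $f(\theta')$ has $b$ bits of min-entropy. The seed of $\M_b$ has at most $b/2$ bits. By the leftover hash lemma \cite{HILL}, the law of $H(f(\theta'))$ is within $2^{-b/4}$ of uniform, in expectation over $H$. This proves (a).

For (b) we may assume $\eps<1$. Consider the distinguisher that receives $f$, builds the circuit, runs the analyzer, and accepts with probability $\hat\delta$. By (iii), there is a polynomial $\ell(b)$ such that drawing $f$ from $\mathsf{Gen}(b,\ell(b))$ changes $\E\hat\delta$ by at most $\eps/3$.

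Fix such an $f$ with image $\{y_1,\ldots,y_{\ell'}\}$, where $\ell'\le\ell(b)$, and let $\omega_j=\Pr(f(\theta')=y_j)$. Over the choice of $H$, the runs $T_j=\M_b(\cdot,H(y_j))$ are pairwise independent with law $\mu_b$. The oracle of the circuit picks $T_j$ with probability $\omega_j$. Soundness and Lemma~\ref{lem:split}, with accuracy $\eps/3$, give
$$\E[\hat\delta\mid f]\le\delta^*_{54\ell(b)/\eps^2}(\mu_b)+\gamma+\eps/3 .$$
For large $b$, the image of $f$ exceeds $\ell(b)$ points with probability at most $\eps/3$. This proves (b) with $N(b)=54\ell(b)/\eps^2$. \qed

\end{document}
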